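\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{criterion}[theorem]{Criterion}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\bth}{\boldsymbol\theta}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Markov Switch Systems with Infinitely Many Modes:\\ Invariance Criteria for Controllability and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
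We study linear control systems switched by a pure jump Markov process whose set of modes may be a continuum and whose number of jumps is not capped. A finite recursion on subspaces is shown to characterize approximate null-controllability and approximate controllability for two classes of systems. In the first, the transition densities are positive and the jump coefficient is separable or quasi-analytic in the current mode; the other coefficients are only bounded and measurable. In the second, the supports of the densities have measure bounded below and the coefficients are quasi-analytic. For bounded analytic data on a compact set of modes, with bounded densities in the second class, approximate null-controllability from every mode implies exact null-controllability at polynomial cost. Quasi-analyticity cannot be relaxed: every other Denjoy--Carleman class contains Poisson-driven systems in dimension three that share the same subspaces and have any prescribed minimal time of approximate null-controllability.
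\end{abstract}

\section{Introduction}

A Markov switch system is a piecewise deterministic process $(\gamma,X)$ in the sense of Davis \cite{Davis}. The mode $\gamma$ is an uncontrolled pure jump process on a set $E$. Between two jumps the state $X\in\R^n$ solves a controlled linear equation whose matrices depend on the mode, and at a jump it is multiplied by a matrix. We ask when $X_T$ can be brought close, in mean square, to zero or to an arbitrary random target, and whether this can be read from the matrices.

Goreac and Martinez \cite{GM} introduced the question with two applications in view, gene expression with bursts and commodity prices with spikes. The size of a burst or of a spike is a continuous quantity, so it is natural to let $E$ be infinite, as their framework does. Their Theorem 1 reduces controllability to a uniqueness property of a backward stochastic differential equation (BSDE). They turn it into an algebraic equivalence in two situations: Poisson noise with mode-independent coefficients, and continuous switching under a commutation hypothesis. Otherwise their necessary and sufficient conditions do not meet.

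The closest later work is by Goreac, Grosu and Rotenstein \cite{GGR}. They characterize approximate null-controllability by a recursion on subspaces when $E$ is finite and the process stops after a fixed number of jumps. With the same cap on the jumps, Goreac studies exact null-controllability \cite{G17} and approximately reachable targets \cite{G19} through Riccati equations. For Brownian noise and constant coefficients, invariance criteria go back to \cite{BQT,G08}, and L\"u and Wang \cite{LW} recently proved that the same condition gives exact null-controllability at polynomial cost. Systems with infinitely many modes have been studied in connection with stabilization and quadratic control, see for instance \cite{FB}. We know of no necessary and sufficient algebraic criterion for their controllability beyond the two cases of \cite{GM}.

The recursion of \cite{GGR} makes sense for any $E$, and its vanishing is still sufficient. The difficulty is the converse. A nonzero invariant family of subspaces yields a formal solution of the dual equation, but with infinitely many modes the feedback that keeps this solution in the family may be unbounded. The solution can then leave $L^2$ in finite time, after which it obstructs nothing. We show that this does happen, and we give conditions that exclude it.

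Our main result is Theorem~\ref{main}. It assumes that the jump kernel has a density and that one of the following holds, on each piece of a finite partition of $E$.
\begin{itemize}
\item The density is positive, and the jump coefficient depends on the current mode in a separable or quasi-analytic way. The drift and control matrices are arbitrary bounded Borel functions.
\item The support of the density has measure bounded below, and the coefficients are quasi-analytic.
\end{itemize}
The recursion then stops after an explicit number of steps. For each initial mode, its limit gives the exact set of states that can be steered approximately to zero, and decides approximate controllability. Neither answer depends on $T$. The first class contains all finite mode sets and the constant-coefficient systems of \cite[Criterion 3]{GM}. The new step in the proof is the construction of a bounded feedback that uses only a large set of well-conditioned modes.

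In Section~\ref{model} we describe the model and recall duality. Section~\ref{cond} gives a necessary and a sufficient condition, valid for all systems. Section~\ref{equiv} opens with counterexamples. In Theorem~\ref{smooth}, smooth systems with identical subspaces have every possible minimal time $T_*\in[0,\infty]$. The main theorem is proved in Subsection~\ref{submain}. Subsection~\ref{subspecial} specializes it and shows that, for uniform Poisson switching on $[0,1]$, the criterion holds throughout a Denjoy--Carleman class exactly when the class is quasi-analytic. Subsection~\ref{subexact} obtains exact null-controllability for analytic data on compact mode sets. Open questions are collected in Section~\ref{concl}.

\section{The Switch Model}\label{model}

\subsection{The Mode Process}

Let $E$ be a standard Borel space and let $\nu(\gamma,d\theta)=\lambda(\gamma)Q(\gamma,d\theta)$ be a Borel kernel, where $Q$ is a transition probability and $0\le\lambda\le c_0$. The process stays in a mode $\gamma$ for an exponential time of parameter $\lambda(\gamma)$ and then jumps according to $Q(\gamma,\cdot)$. We write $T_0=0<T_1<\cdots$ for the jump times and $\gamma^0=\gamma_0,\gamma^1,\dots$ for the successive modes. We work on the canonical space of the sequence $(T_j,\gamma^j)_{j\ge1}$, with the filtration of its counting measure $p$. When $Q(\gamma,\{\gamma\})=0$, as in \cite{GM}, this is the filtration of $\gamma$. The compensated measure is
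\[
q(dt,d\theta)=p(dt,d\theta)-\nu(\gamma_{t-},d\theta)\,dt .
\]
The number of jumps in $[0,T]$ is stochastically dominated by a Poisson variable of mean $c_0T$. Given a horizon $T$, we put $I_j=[T_j,T_{j+1})\cap[0,T)$.

\subsection{The State Equation and Its Dual}

We consider
\begin{equation}\label{sde}
dX_t=\big(A(\gamma_t)X_t+B(\gamma_t)u_t\big)dt+\int_EC(\gamma_{t-},\theta)X_{t-}\,q(dt,d\theta),\qquad X_0=x\in\R^n .
\end{equation}
The matrices are Borel, $A$ and $B$ are bounded, and $\sup_\gamma\int|C(\gamma,\theta)|^2\nu(\gamma,d\theta)<\infty$. Controls are progressively measurable and square integrable. The symbol $\|\cdot\|$ denotes the norm of $L^2(\Omega)$ or of $L^2(\Omega\times(0,T))$, and $e_1,\dots,e_n$ is the standard basis.

\begin{definition}
Fix $T>0$ and $\gamma_0$. Let $\mathcal N_T(\gamma_0)$ be the set of $x$ such that $\inf_u\|X_T^{x,u}\|=0$. The system is \emph{approximately null-controllable} from $\gamma_0$ in time $T$ if $\mathcal N_T(\gamma_0)=\R^n$. It is \emph{approximately controllable} if, for every $x$, the variables $X_T^{x,u}$ are dense in $L^2(\mathcal F_T;\R^n)$. It is \emph{exactly null-controllable} if every $x$ admits a control with $X_T^{x,u}=0$ almost surely.
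\end{definition}

The dual equation is
\begin{equation}\label{bsde}
dY_t=-\Big(A^*(\gamma_t)Y_t+\int_EC^*(\gamma_t,\theta)Z_t(\theta)\nu(\gamma_t,d\theta)\Big)dt+\int_EZ_t(\theta)\,q(dt,d\theta),\qquad Y_T=\xi .
\end{equation}
For $\xi\in L^2(\mathcal F_T;\R^n)$ it has a unique square integrable solution (see \cite{CF} and \cite[Section 2]{GM}), and
\begin{equation}\label{apriori}
\E\sup_{t\le T}|Y_t|^2+\E\int_0^T\!\!\int_E|Z_t(\theta)|^2\nu(\gamma_t,d\theta)\,dt\le c\,\|\xi\|^2 .
\end{equation}
Here $c$ is independent of $\gamma_0$ and is uniform for bounded $T$. It\^o's formula gives
\begin{equation}\label{dual}
\E\langle X_T^{x,u},\xi\rangle=\langle x,Y_0\rangle+\E\int_0^T\langle u_t,B^*(\gamma_t)Y_t\rangle\,dt .
\end{equation}
Call a square integrable solution \emph{silent} if $B^*(\gamma_t)Y_t=0$ almost everywhere. By \eqref{dual}, the terminal values of silent solutions form the orthogonal complement of $\{X_T^{0,u}\}_u$. This gives \cite[Theorem 1]{GM} in the following form.

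\begin{theorem}[Goreac--Martinez]\label{GMthm}
The space $\mathcal N_T(\gamma_0)$ is the orthogonal complement of the set of initial values of silent solutions on $[0,T]$. The system is approximately controllable from $\gamma_0$ in time $T$ if and only if every silent solution is zero.
\end{theorem}

As in \cite{GGR}, we read \eqref{bsde} path by path. Set
\[
D(\gamma)=A^*(\gamma)-\int_EC^*(\gamma,\theta)\nu(\gamma,d\theta),\qquad M(\gamma,\theta)=I+C^*(\gamma,\theta),
\]
\[
\cM(\gamma)w=\int_EM(\gamma,\theta)w(\theta)\nu(\gamma,d\theta),\qquad W_t(\theta)=Y_{t-}+Z_t(\theta).
\]
Thus $D^*$ is the drift matrix of $X$ between jumps. Equation \eqref{bsde} says that $Y$ is absolutely continuous on each $I_j$ and that
\begin{equation}\label{path}
\dot Y_t=\big(\lambda(\gamma_t)I-D(\gamma_t)\big)Y_t-\cM(\gamma_t)W_t,\qquad Y_{T_j}=W_{T_j}(\gamma^j)\quad(j\ge1).
\end{equation}
Conversely, a square integrable pair $(Y,W)$ satisfying \eqref{path}, with $W$ predictable, solves \eqref{bsde} for $\xi=Y_T$.

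\section{Invariance Conditions for General Systems}\label{cond}

We write $\Pi_V$ for the orthogonal projector on $V$, $\Pi_V^\perp=I-\Pi_V$, and $J^+$ for the pseudoinverse of a matrix $J$. A family of subspaces $V(\gamma)$ is Borel if $\Pi_{V(\gamma)}$ is. We let $L^2_\gamma(V)$ be the space of $w\in L^2(\nu(\gamma,\cdot);\R^n)$ with $w(\theta)\in V(\theta)$ almost everywhere.

The following recursion is that of \cite{GGR}, with sums over modes replaced by integrals. Start from $S_0(\gamma)=\R^n$ and define
\begin{equation}\label{rec}
\begin{aligned}
V_k(\gamma)&=\text{the largest subspace }V\subset\ker B^*(\gamma)\text{ with }D(\gamma)V\subset V+S_k(\gamma),\\
S_{k+1}(\gamma)&=\cM(\gamma)L^2_\gamma(V_k)=\im\int_EM(\gamma,\theta)\Pi_{V_k(\theta)}M^*(\gamma,\theta)\,\nu(\gamma,d\theta).
\end{aligned}
\end{equation}
The first line is computed, mode by mode, by the classical algorithm \cite[Chapter 4]{Wonham}:
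\begin{equation}\label{isa}
U_0=\ker B^*,\qquad U_{l+1}=U_l\cap D^{-1}(U_l+S_k),\qquad V_k=U_n .
\end{equation}
All these families are therefore Borel. By induction, $V_k$ and $S_k$ decrease with $k$.

\subsection{A Necessary Condition}

An invariant family obstructs controllability as soon as a \emph{bounded} feedback keeps the dual state in it.

\begin{proposition}\label{nec}
Let $V(\gamma)\subset\ker B^*(\gamma)$ be a Borel family and let $G\ni\gamma_0$ be a Borel set. Let $F(\gamma,\theta)$ be a Borel matrix, vanishing outside $G\times G$, such that $\im F(\gamma,\theta)\subset V(\theta)$ and
\begin{equation}\label{fb}
\sup_{\gamma}\int_E|F(\gamma,\theta)|^2\nu(\gamma,d\theta)<\infty,\qquad \big(D(\gamma)+\cM(\gamma)F(\gamma,\cdot)\big)V(\gamma)\subset V(\gamma)\quad(\gamma\in G).
\end{equation}
Let $w_t(\theta)\in V(\theta)$ be predictable and bounded in $L^2(\nu(\gamma_{t-},\cdot))$. Assume that it vanishes unless $(\gamma_{t-},\theta)\in G\times G$, and that $\cM(\gamma_{t-})w_t\in V(\gamma_{t-})$. Then, for every $Y_0\in V(\gamma_0)$ and every $T$, the choice
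\[
W_t(\theta)=F(\gamma_{t-},\theta)Y_{t-}+w_t(\theta)
\]
defines a silent solution. In particular, $\mathcal N_T(\gamma_0)\subset V(\gamma_0)^\perp$.
\end{proposition}

\begin{proof}
With this choice, \eqref{bsde} becomes a forward equation whose coefficients are uniformly Lipschitz, the jump coefficient being measured in $L^2(\nu)$. It has a square integrable solution. We claim that $Y_t\in V(\gamma_t)$, and that $Y_t=0$ when $\gamma_t\notin G$. Between jumps, $\dot Y=(\lambda I-D-\cM F)Y-\cM w$, which preserves both properties. A jump to $\theta$ sends $Y$ into $V(\theta)$, and to $0$ if $\theta\notin G$. The claim follows. The last assertion is Theorem~\ref{GMthm} with $w=0$.
\end{proof}

\subsection{A Sufficient Condition}

\begin{proposition}\label{suf}
For every silent solution and every $k$, almost surely $Y_t\in V_k(\gamma_t)$ for all $t<T$, and $W_t\in L^2_{\gamma_t}(V_k)$ for almost all $t$. Hence $V_k(\gamma_0)^\perp\subset\mathcal N_T(\gamma_0)$. If some $V_k$ vanishes identically, the system is approximately controllable from every mode in every time.
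\end{proposition}

\begin{proof}
Suppose that $\cM(\gamma_t)W_t\in S_k(\gamma_t)$ almost everywhere, as is the case for $k=0$. Fix a typical path and a nonempty $I_j$, and let $U$ be the span of $\{Y_t:t\in I_j\}$. By continuity, $U\subset\ker B^*(\gamma^j)$. Since $\dot Y_t\in U$, equation \eqref{path} gives $D(\gamma^j)Y_t\in U+S_k(\gamma^j)$ for almost every $t\in I_j$, hence for every such $t$. Therefore $U\subset V_k(\gamma^j)$. By the compensation formula,
\[
\E\int_0^T\!\!\int_E|\Pi^\perp_{V_k(\theta)}W_t(\theta)|^2\nu(\gamma_t,d\theta)\,dt=\E\sum_{j\ge1,\ T_j<T}|\Pi^\perp_{V_k(\gamma^j)}Y_{T_j}|^2=0 .
\]
Thus $W_t\in L^2_{\gamma_t}(V_k)$ and $\cM(\gamma_t)W_t\in S_{k+1}(\gamma_t)$ almost everywhere. This closes the induction, and Theorem~\ref{GMthm} gives the rest.
\end{proof}

For constant $B$, the sufficient condition of \cite[Proposition 3]{GM} is $V_1(\gamma_0)=\{0\}$.

\section{Counterexamples and Equivalence Criteria}\label{equiv}

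We first show that the converse of Proposition~\ref{suf} is false in general. It is convenient to prescribe $D$ and $M$; the coefficients are then $C=M^*-I$ and $A=D^*+\int C\,d\nu$. The first example has affine coefficients and satisfies the assumptions of \cite{GM}.

\begin{example}\label{affine}
Let $E=[0,1]\times\{0,1\}$ and $\lambda=1$, and let the mode $(s,i)$ jump to $(s/\sqrt{1+s^2},1-i)$. Take $n=2$, $B=e_1$, $D=(e_2-e_1)e_2^*$, and $M=s\,e_1e_2^*$, where $s$ belongs to the mode before the jump. A silent solution has $Y=ye_2$ and $W=we_2$, and \eqref{path} reduces to $\dot y=0$ and $sw=y$. If the initial value $s_0$ is zero, then $y=0$. Otherwise, after $j$ jumps we have $s^{-2}=s_0^{-2}+j$, so
\[
\E y_T^2=y_0^2e^{-T}\sum_{k\ge0}\frac{T^k}{k!}\prod_{j<k}(s_0^{-2}+j).
\]
The series converges exactly when $T<1$, and $w$ is then square integrable too. So the system is approximately null-controllable from every mode if and only if $T\ge1$.
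\end{example}

One might blame the singular kernel. The next result produces the same effect with independent uniform modes. Let $(b_j)_{j\ge0}$ be a positive log-convex sequence with $b_0=1$. The Denjoy--Carleman class $\cC_b$ consists of the smooth functions on $[0,1]$, or on $[0,1]^2$, whose derivatives of order $j$ are bounded by $c^{j+1}b_j$ for some $c$. It is an algebra. On $[0,1]$ it is quasi-analytic (no nonzero element is flat at a point) if and only if $\sum b_j/b_{j+1}=\infty$; see \cite[Section 1.3]{Hor}.

\begin{theorem}\label{smooth}
Assume that $\sum b_j/b_{j+1}<\infty$. Let $E=[0,1]$, $\nu(\gamma,d\theta)=d\theta$, $n=3$ and $B=(e_1,e_2)$. There is a matrix $C$ and, for each $T_*\in[0,\infty]$, a matrix $A$, all with entries in $\cC_b$, such that:
\begin{itemize}
\item[(i)] $V_k(\gamma)=\R e_3$ for all $k$ and $\gamma$;
\item[(ii)] the system is approximately null-controllable from every mode in time $T>0$ if and only if $T\ge T_*$;
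\item[(iii)] if $T_*>0$, it is not approximately controllable from any mode in any time.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the coefficients.} Put $|f|_b=\sup_j\sup|f^{(j)}|/(2^jb_j)$. If $a_0\ge a_1\ge\cdots>0$ is summable, there is a smooth $f\ge0$ of integral one, supported in $[0,\sum a_j]$, with $|f^{(j)}|\le2^j/(a_0\cdots a_j)$ \cite[Theorem 1.3.5]{Hor}. Taking $a_0=\eta$ and $a_j=\min(\eta,b_{j-1}/b_j)$ with $\eta$ small, we get bumps of arbitrarily small support with $|f|_b<\infty$. Convolving with indicators gives cutoff functions.

Choose disjoint compact intervals $J_k\subset(0,1)$, $k\ge0$, and functions $\chi_k,\varphi_k$ of finite norm $|\cdot|_b$ as follows. The $\chi_k$ have disjoint supports and $\chi_k=1$ on $J_k$. The function $\varphi_k$ is supported in $J_k$ and $\int\varphi_k^2=1$. Choose $\varepsilon_k>0$ with $\sum\varepsilon_k(k+1)|\chi_k|_b(1+|\varphi_{k+1}|_b)<\infty$. Let $g_k=\sqrt{(k+1)/T_*}$ if $0<T_*\le\infty$, and $g_k=k+1$ if $T_*=0$. Define
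\[
\kappa(\gamma,\theta)=\sum_k\varepsilon_k\chi_k(\gamma)\varphi_{k+1}(\theta),\qquad \alpha(\gamma)=\sum_k\varepsilon_kg_k\chi_k(\gamma),
\]
\[
M(\gamma,\theta)=\big(\kappa(\gamma,\theta)e_1+\varphi_0(\theta)e_2\big)e_3^*,\qquad D(\gamma)=\big(e_3-\alpha(\gamma)e_1-e_2\big)e_3^* .
\]
Since $b_ib_j\le b_{i+j}$, the entries of $A$ and $C$ lie in $\cC_b$.

We have $V_0=\R e_3$. If $V_k\equiv\R e_3$, then $S_{k+1}(\gamma)$ contains $e_2$, and it contains $e_1$ wherever $\alpha(\gamma)\ne0$. This proves (i). Silent solutions are the square integrable pairs $Y=ye_3$, $W=we_3$ with $y$ constant between jumps, $y_{T_j}=w_{T_j}(\gamma^j)$, and
\begin{equation}\label{constr}
\int\varphi_0w_t\,d\theta=y_t,\qquad\int\kappa(\gamma_t,\theta)w_t(\theta)\,d\theta=\alpha(\gamma_t)y_t .
\end{equation}
When $\gamma_t\in J_k$, the second constraint reads $\int\varphi_{k+1}w_t\,d\theta=g_ky_t$.

\emph{Step 2: $T\ge T_*$.} For a silent solution, put $z_k(t)=e^t\E[y_t^2\mathbf 1_{J_k}(\gamma_t)]$. The compensation formula gives $z_k'=e^t\E\int_{J_k}w_t^2\,d\theta$. No jump occurs before $t$ with probability $e^{-t}$, so $e^t\E y_t^2\ge y_0^2$. By \eqref{constr} and the Cauchy--Schwarz inequality, $z_0'\ge y_0^2$ and $z_{k+1}'\ge g_k^2z_k$. Hence
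\[
\infty>e^T\E y_T^2\ge\sum_kz_k(T)\ge y_0^2\sum_{k\ge0}g_0^2\cdots g_{k-1}^2\frac{T^{k+1}}{(k+1)!}.
\]
For $0<T_*<\infty$ the series is $T\sum(T/T_*)^k/(k+1)$, which diverges. For $T_*=0$ it also diverges. So $y_0=0$, whatever the initial mode.

\emph{Step 3: $T<T_*$.} Start from $\gamma_0\in J_0$ and $y_0=1$. Use $w_t=y_{t-}(\varphi_0+g_k\varphi_{k+1})$ when $\gamma_{t-}\in J_k$, and $w_t=0$ otherwise. Then $y=0$ whenever the mode is outside $\bigcup J_k$, and \eqref{constr} holds. To prove square integrability, fix $T<T'<T_*$ and put $f_k(s)=(1-s/T_*)^{-k-1}$. Then $f_k'=g_k^2f_{k+1}$ and $f_0\le f_k$. On $\{\gamma_t\in J_k\}$, the process
\[
\Phi_t=y_t^2\sum_kf_k(T'-t)\mathbf 1_{J_k}(\gamma_t)
\]
has drift $y_t^2(-f_k'-f_k+f_0+g_k^2f_{k+1})\le0$. It is bounded up to each $T_j$, so Fatou's lemma gives $\E\Phi_t\le f_0(T')$. For $t\le T$ we have $f_k(T'-t)\ge c(1+g_k^2)$ with $c>0$ independent of $k$. Thus $y_t^2$ and $\int w_t^2\,d\theta$ have bounded expectations. This solution is silent with $Y_0\ne0$, and (ii) is proved.

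\emph{Step 4.} Let $T_*>0$, let $T$ and $\gamma_0$ be arbitrary, and put $h=\frac12\min(T,T_*)$. Take a bounded $\psi\ne0$ in $L^2(J_0)$ orthogonal to $\varphi_0$. Before $T_1$, set $y=0$ and $w_t=\psi\mathbf 1_{t>T-h}$; this satisfies \eqref{constr}. After $T_1$, use the feedback of Step 3. It acts on a nonzero $y$ for a time at most $h<T_*$. We obtain a nonzero silent solution, which proves (iii).
\end{proof}

\subsection{The Equivalence Theorem}\label{submain}

From now on we fix a probability $\mu$ on $E$ and a Borel partition $E=E_1\cup\dots\cup E_\ell$ into sets of positive measure. We assume that
\[
\nu(\gamma,d\theta)=\rho(\gamma,\theta)\mu(d\theta)
\]
with $\rho$ Borel, and we write $i\to i'$ if $\rho$ is not identically zero on $E_i\times E_{i'}$. We also fix an algebra $\cA$ of real Borel functions on $E$, containing the constants, with the \emph{identity property}:
\begin{center}
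on each $E_i$, every $f\in\cA$ is either $\mu$-a.e.\ zero or $\mu$-a.e.\ nonzero.
\end{center}
The constants form such an algebra. For Lebesgue measure, so do the analytic functions on a connected open set and the quasi-analytic classes on $[0,1]$. In the last case, a function is flat at any accumulation point of its zeros, by Rolle's theorem. We consider two alternative hypotheses.
\begin{itemize}
\item[(H1)] Whenever $i\to i'$, $\rho>0$ on $E_i\times E_{i'}$. Moreover $M(\gamma,\theta)=L(\gamma)K(\gamma,\theta)$ for Borel matrices $L\in\R^{n\times N}$ and $K\in\R^{N\times n}$, where $\sup_\gamma\int|K|^2\nu(\gamma,d\theta)<\infty$ and the entries of $K(\cdot,\theta)$ are in $\cA$ for each $\theta$.
\item[(H2)] There is $\delta_0>0$ such that $\mu\{\theta\in E_{i'}:\rho(\gamma,\theta)>0\}\ge\delta_0$ whenever $\gamma\in E_i$ and $i\to i'$. Moreover the entries of $D$, $B$, $C(\cdot,\theta)$ and $C(\gamma,\cdot)$ are in $\cA$ for all $\theta$ and $\gamma$. In this case we put $L=I$, $K=M$ and $N=n$.
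\end{itemize}
Hypothesis (H1) asks nothing of $A$ and $B$. It holds for every finite $E$, with singletons as the $E_i$. Hypothesis (H2) allows the set of reachable modes to move with the current mode.

Put $V=V_{N\ell+2}$. Call a mode $\gamma$ \emph{rigid} if $w=0$ is the only $w\in L^2_\gamma(V)$ with $\cM(\gamma)w\in V(\gamma)$.

\begin{theorem}\label{main}
Assume (H1) or (H2). Then $V_k(\gamma)=V(\gamma)$ for all $k\ge N\ell+2$ and all $\gamma$, and the following hold for every $T>0$.
\begin{itemize}
\item[(i)] For every $\gamma_0$, $\mathcal N_T(\gamma_0)=V(\gamma_0)^\perp$.
\item[(ii)] The system is approximately controllable from $\gamma_0$ in time $T$ if and only if $V(\gamma_0)=\{0\}$ and, almost surely, every mode $\gamma^j$ with $j\ge0$ and $T_j<\infty$ is rigid.
\item[(iii)] Approximate null-controllability from every mode in time $T$, approximate controllability from every mode in time $T$, and the condition $V\equiv\{0\}$ are equivalent.
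\end{itemize}
\end{theorem}

The proof rests on two lemmas. For a fixed $k$ and a Borel set $G\subset E$, let
\[
\Gamma_G(\gamma)=\int_GK(\gamma,\theta)\Pi_{V_k(\theta)}K^*(\gamma,\theta)\,\nu(\gamma,d\theta),\qquad \Sigma_k(\gamma)=\im\Gamma_E(\gamma).
\]
Then $S_{k+1}=L\Sigma_k$, and $\Sigma_k$ decreases with $k$. For $r\geq1$ and $\bth=(\theta_1,\dots,\theta_r)$, set
\[
g_r(\gamma,\bth)=\sum_{i_1,\dots,i_r=1}^n\Big|\bigwedge_{s=1}^rK(\gamma,\theta_s)\Pi_{V_k(\theta_s)}e_{i_s}\Big|^2,\qquad \Delta_r(\gamma,\bth)=g_r(\gamma,\bth)\prod_{s=1}^r\rho(\gamma,\theta_s).
\]
Let $\sigma_r$ be the $r$th elementary symmetric function of the eigenvalues. The integral form of the Cauchy--Binet formula gives
\begin{equation}\label{CB}
\sigma_r\big(\Gamma_G(\gamma)\big)=\frac1{r!}\int_{G^r}\Delta_r(\gamma,\bth)\,\mu^{\otimes r}(d\bth).
\end{equation}
In particular, $\dim\Sigma_k(\gamma)\ge r$ if and only if the number $h_r(\gamma)=\mu^{\otimes r}\{\Delta_r(\gamma,\cdot)>0\}$ is positive.

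Let $\cK$ be the set of Borel functions that agree almost everywhere on each $E_i$ with a quotient $f/g$, where $f,g\in\cA$ and $g\ne0$ almost everywhere on $E_i$. Restricted to $E_i$ and taken modulo null sets, $\cK$ is a field. Call a matrix \emph{rational} if its entries are in $\cK$, and a family of subspaces rational if its projector is.

The image of a rational matrix is rational. Indeed, on each $E_i$ choose a maximal set of columns $J$ whose Gram determinant is nonzero in this field; the projector is $J(J^*J)^{-1}J^*$. It follows that kernels, sums, intersections and preimages preserve rationality. So does the pseudoinverse, since $J^+=(J^*J+\Pi_{\ker J})^{-1}J^*$.

\begin{lemma}\label{zeroone}
Assume (H1) or (H2). For all $k$, $r$ and $i$, the function $h_r$ is either almost everywhere zero on $E_i$, or almost everywhere bounded below on $E_i$ by a positive constant. In particular, $\dim\Sigma_k$ is almost everywhere constant on $E_i$. Under (H2), all the families $S_k$ and $V_k$ are rational.
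\end{lemma}

\begin{proof}
Let $E^{(i)}$ be the union of the $E_{i'}$ with $i\to i'$.

Assume (H1). For fixed $\bth$, the function $g_r(\cdot,\bth)$ is in $\cA$. Let $\Theta$ be the set of $\bth\in(E^{(i)})^r$ for which it is positive almost everywhere on $E_i$. For the other $\bth\in(E^{(i)})^r$, it vanishes almost everywhere on $E_i$. By Fubini's theorem, $h_r(\gamma)=\mu^{\otimes r}(\Theta)$ for almost every $\gamma\in E_i$.

Assume (H2), and suppose that $S_k$ is rational, as $S_0$ is. By \eqref{isa}, $V_k$ is rational. So $g_r$ belongs to $\cK$ in each of its $r+1$ variables separately. On a block $E_i\times E_{i_1}\times\dots\times E_{i_r}$, the indicator of $\{g_r>0\}$ therefore equals, almost everywhere, its average in any one variable. Averaging successively in all variables shows that it is almost everywhere constant on the block. If this constant is $1$ on some block contained in $E_i\times(E^{(i)})^r$, then $h_r\ge\delta_0^r$ almost everywhere on $E_i$. Otherwise $h_r=0$ almost everywhere on $E_i$.

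It remains to prove that $S_{k+1}=\Sigma_k$ is rational. Let $r$ be its almost sure dimension on $E_i$; we may assume $r\ge1$. The space
\[
\widehat S(\gamma)=\im\int_{E^{(i)}}\frac{M(\gamma,\theta)\Pi_{V_k(\theta)}M^*(\gamma,\theta)}{1+|M(\gamma,\theta)|^2}\,\mu(d\theta)
\]
contains $S_{k+1}(\gamma)$ for $\gamma\in E_i$. By the dichotomy just proved, $g_{r+1}=0$ almost everywhere on $E_i\times(E^{(i)})^{r+1}$. The Cauchy--Binet formula gives $\dim\widehat S\le r$, so $\widehat S=S_{k+1}$ almost everywhere on $E_i$. Hence $M(\gamma,\theta)V_k(\theta)\subset S_{k+1}(\gamma)$ for almost every $(\gamma,\theta)\in E_i\times E^{(i)}$. On a block of $E_i\times(E^{(i)})^r$ where $g_r>0$ almost everywhere, we conclude that
\begin{equation}\label{sample}
S_{k+1}(\gamma)=\sum_{s=1}^rM(\gamma,\theta_s)V_k(\theta_s)\qquad\text{for almost every }(\gamma,\bth).
\end{equation}
By Fubini's theorem, we may fix one $\bth$ for which \eqref{sample} holds for almost every $\gamma\in E_i$. Its right side is the image of a matrix with entries in $\cA$. So $S_{k+1}$ is rational.
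\end{proof}

The sum over $i$ of the almost sure dimensions of $\Sigma_k$ is nonincreasing in $k$ and lies in $[0,N\ell]$. Hence $\Sigma_k=\Sigma_{k+1}$ almost everywhere for some $k\le N\ell$, and then $V_{k+1}=V_{k+2}$ almost everywhere. Since each $\nu(\gamma,\cdot)$ is absolutely continuous, $S_{k+2}=S_{k+3}$ and $V_{k+2}=V_{k+3}$ \emph{everywhere}. This proves the first assertion of Theorem~\ref{main}. From now on $\Gamma_G$, $\Delta_r$ and $\Sigma$ are computed from $V$. We have
\begin{equation}\label{fixed}
D(\gamma)V(\gamma)\subset V(\gamma)+L(\gamma)\Sigma(\gamma)\qquad\text{for every }\gamma .
\end{equation}

The next lemma removes the modes at which the feedback is large. The point is that the remaining modes still span all of $\Sigma$, with a uniform bound.

\begin{lemma}\label{tight}
Assume (H1) or (H2). There are increasing Borel sets $G_m$ with $\mu(G_m)\to1$ such that, for every $\gamma_0$ and all large $m$, the family $V$ and the set $G=G_m\cup\{\gamma_0\}$ admit a feedback $F$ as in Proposition~\ref{nec}.
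\end{lemma}

\begin{proof}
The Borel matrix
\[
R=-\big(\Pi_V^\perp L\,\Pi_\Sigma\big)^+\,\Pi_V^\perp D\,\Pi_V
\]
has its image in $\Sigma$. By \eqref{fixed}, $(D+LR)V\subset V$ at every mode. Let $r_i$ be the almost sure dimension of $\Sigma$ on $E_i$. By Lemma~\ref{zeroone}, there is $\delta>0$ such that $h_{r_i}\ge\delta$ almost everywhere on $E_i$ whenever $r_i\ge1$. Let $G_m\cap E_i$ be the set of $\gamma\in E_i$ such that $|R(\gamma)|\le m$, $\dim\Sigma(\gamma)=r_i$ and, if $r_i\ge1$,
\[
\mu^{\otimes r_i}\{\Delta_{r_i}(\gamma,\cdot)\ge1/m\}\ge\delta/2 .
\]
These sets increase to a set of full measure.

Take $m$ so large that $N\mu(E\setminus G_m)\le\delta/4$. Let $\gamma\in G_m\cap E_i$, with $r=r_i\ge1$. The complement of $G_m^r$ has measure at most $\delta/4$, so \eqref{CB} gives
\[
\sigma_r\big(\Gamma_{G_m}(\gamma)\big)\ge\frac{\delta}{4m\,r!}.
\]
The image of $\Gamma_{G_m}(\gamma)$ lies in the $r$-dimensional space $\Sigma(\gamma)$, hence equals it, and $\sigma_r$ is the product of the nonzero eigenvalues. These eigenvalues are uniformly bounded above. So $\Gamma_{G_m}^+$ is bounded on $G_m$. The case $r_i=0$ is trivial.

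At the mode $\gamma_0$, the matrices $\Gamma_{G_m}(\gamma_0)$ increase to $\Gamma_E(\gamma_0)$, so their image is $\Sigma(\gamma_0)$ for large $m$. For such $m$, put
\[
F(\gamma,\theta)=\mathbf 1_G(\gamma)\mathbf 1_{G_m}(\theta)\,\Pi_{V(\theta)}K^*(\gamma,\theta)\,\Gamma_{G_m}(\gamma)^+R(\gamma).
\]
The bound in \eqref{fb} holds, and on $G$ we have $\cM F=L\Gamma_{G_m}\Gamma_{G_m}^+R=LR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assertion (i) follows from Proposition~\ref{suf}, Lemma~\ref{tight} and Proposition~\ref{nec}.

Assume the condition in (ii), and let $Y$ be silent. Then $Y_0=0$. Suppose that $Y_{T_j}=0$ on $\{T_j<T\}$. On $I_j$, Proposition~\ref{suf} and \eqref{path} give $W_t\in L^2_{\gamma^j}(V)$ and
\[
\Pi_V^\perp\cM W_t=-\Pi_V^\perp DY_t ,
\]
all matrices being evaluated at $\gamma^j$. By rigidity, $\Pi_V^\perp\cM$ is injective on $L^2_{\gamma^j}(V)$, which is thus finite-dimensional. So the norm of $W_t$ is at most $c(\gamma^j)|Y_t|$. Gronwall's lemma gives $Y=0$ and $W=0$ on $I_j$. The compensation formula then gives $Y_{T_{j+1}}=0$ on $\{T_{j+1}<T\}$. By induction $Y=0$, and the system is approximately controllable.

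Conversely, approximate controllability implies $V(\gamma_0)=\{0\}$ by (i). Suppose that, for some $j$, the mode $\gamma^j$ is visited and is not rigid with positive probability. We construct a nonzero silent solution.

Let $H_m(\gamma)$ be the space of $w\in L^2_\gamma(V)$ that are supported in $G_m$ and satisfy $\cM(\gamma)w\in V(\gamma)$. If $\gamma$ is not rigid, then $H_m(\gamma)\ne\{0\}$ for large $m$. Indeed, the subspaces of $L^2_\gamma(V)$ supported in $G_m$ increase and have dense union. Either their dimension eventually exceeds $n$, or they eventually equal $L^2_\gamma(V)$.

Take a countable family of bounded Borel functions $\phi$ that is dense in $L^2(\nu(\gamma,\cdot);\R^n)$ for every $\gamma$. With $J(\gamma,\theta)=\Pi^\perp_{V(\gamma)}M(\gamma,\theta)\Pi_{V(\theta)}\mathbf 1_{G_m}(\theta)$, the orthogonal projection of $\phi$ on $H_m(\gamma)$ is
\[
w_{m,\phi}(\gamma,\cdot)=\mathbf 1_{G_m}\Pi_V\phi-J^*(\gamma,\cdot)\Big(\int JJ^*\,\nu(\gamma,d\theta)\Big)^+\int J\phi\,\nu(\gamma,d\theta).
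\]
It is jointly Borel. Its norm is bounded in $\gamma$ and nondecreasing in $m$. In particular, the non-rigid modes form a Borel set. We can choose $\phi$ and an arbitrarily large $m$ such that, with $G=G_m\cup\{\gamma_0\}$, the event
\[
\{T_j<\infty,\ \gamma^j\in G,\ w_{m,\phi}(\gamma^j,\cdot)\ne0\}
\]
has positive probability. Given the modes, the holding times are independent exponential variables, so we may replace $T_j<\infty$ by $T_j<T$. Apply Proposition~\ref{nec} with $Y_0=0$, the feedback of Lemma~\ref{tight}, and
\[
w_t=\mathbf 1_{\{T_j<t\le T_{j+1},\ \gamma^j\in G\}}\,w_{m,\phi}(\gamma^j,\cdot).
\]
The resulting solution is silent. It is not zero, since $Y=0$ and $W=0$ would force $w=0$. This proves (ii).

If $V\equiv\{0\}$, every mode is rigid. So (iii) follows from (i) and (ii).
\end{proof}

\begin{remark}
The explicit criteria of \cite{GM} are stated for $B_t=e^{\int_0^t\beta\gamma_sds}B^0(\gamma_0)$ and compact $E$. The scalar factor can be absorbed in the control. So (i) and (ii) apply to that model, with the constant matrix $B=B^0(\gamma_0)$.
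\end{remark}

\begin{remark}
By absolute continuity, $V\equiv\{0\}$ is equivalent to two conditions: $V=\{0\}$ almost everywhere, and Kalman's rank condition for $(D^*(\gamma),B(\gamma))$ at every mode. Under (H2) with $\ell=1$ and $\lambda\not\equiv0$, the first can be tested on $n+1$ modes. Draw $\theta_0,\dots,\theta_n$ independently from $\mu$. By \eqref{sample} and the inclusion preceding it, almost surely
\[
S_{k+1}(\theta_s)=\sum_{s'\ne s}M(\theta_s,\theta_{s'})V_k(\theta_{s'})\qquad\text{for all }k,s .
\]
So finite linear algebra on the sample computes $V(\theta_0)$. Since $V$ is rational, its dimension is almost everywhere equal to that of $V(\theta_0)$.
\end{remark}

\subsection{Poisson Switching and Continuous Switching}\label{subspecial}

Suppose first that $\nu$ does not depend on $\gamma$. Hypothesis (H1) holds, with $\cA$ the constants, as soon as the jump coefficient is separable:
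\[
C(\gamma,\theta)=\sum_{s=1}^rf_s(\theta)C_s(\gamma),\qquad f_s\in L^2(\nu).
\]
Indeed, take $L=(I,C_1^*,\dots,C_r^*)$ and $K=(I,f_1I,\dots,f_rI)^*$. This covers any $C$ depending only on the old mode or only on the new one, together with arbitrary $A(\gamma)$ and $B(\gamma)$. When nothing depends on $\gamma$, we recover \cite[Criterion 3]{GM}. For coefficients that are not separable, the regularity threshold is exact.

\begin{corollary}\label{DC}
Let $E=[0,1]$ and $\nu(\gamma,d\theta)=d\theta$. The identity $\mathcal N_T(\gamma_0)=(\bigcap_kV_k(\gamma_0))^\perp$ holds for all $T$, all $\gamma_0$ and all systems with entries in $\cC_b$ if and only if $\sum b_j/b_{j+1}=\infty$.
\end{corollary}

\begin{proof}
If the series diverges, (H1) holds with $\cA=\cC_b$ and $K=M$. Otherwise, use Theorem~\ref{smooth} with $T_*=0$.
\end{proof}

Suppose next that $C=0$ and that $\rho>0$ everywhere. For a subspace $S$, let $V(\theta;S)$ be the largest $U\subset\ker B^*(\theta)$ with $A^*(\theta)U\subset U+S$, and put $\Psi(S)=\im\int\Pi_{V(\theta;S)}\,\mu(d\theta)$.

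\begin{criterion}\label{cont}
Let $C=0$ and $\rho>0$, with $A$ and $B$ bounded and Borel. The system is approximately controllable (equivalently, approximately null-controllable) from every mode in time $T$ if and only if every pair $(A(\gamma),B(\gamma))$ satisfies Kalman's condition and no nonzero subspace $S$ satisfies $S\subset\Psi(S)$.
\end{criterion}

\begin{proof}
Hypothesis (H1) holds with $K=L=I$, and $S_k=\Psi^k(\R^n)$ does not depend on the mode. Since $\Psi$ is monotone, $S_k$ decreases to the largest $S$ with $S\subset\Psi(S)$. Now $V\equiv\{0\}$ if and only if this limit is zero and $V(\gamma;\{0\})=\{0\}$ for all $\gamma$.
\end{proof}

\begin{example}
The second condition is not redundant. Let the successive modes be independent and uniform on $[0,\eta]$, for any $\eta>0$. Take $n=3$, $B=e_1$, $v(\gamma)=\cos\gamma\,e_2+\sin\gamma\,e_3$, and
\[
A(\gamma)=v(\gamma)e_1^*+v'(\gamma)v(\gamma)^* .
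\]
Each pair $(A(\gamma),B)$ is a chain of three integrators. For $S=\operatorname{span}(e_2,e_3)$ we find $V(\theta;S)=\R v'(\theta)$, so $\Psi(S)=S$. The system is not approximately null-controllable from any mode. The same conclusion holds for two alternating modes $0$ and $\pi/2$. Thus the commutation hypothesis in \cite[Criterion 4]{GM}, which is omitted in the restatement \cite[Criterion 7]{GGR}, cannot be dropped.
\end{example}

\subsection{Analytic Coefficients and Exact Null-Controllability}\label{subexact}

For a single initial mode, exact null-controllability is stronger than the approximate property \cite[Example 10]{G17}. We show that, for analytic data, the difference disappears when all initial modes are considered. We assume:
\begin{itemize}
\item[(H3)] Each $E_i$ is a point, or a compact subset of positive Lebesgue measure of a connected open set $O_i\subset\R^{m_i}$, on which $\mu$ is a multiple of Lebesgue measure. Hypothesis (H2) holds for the algebra of functions whose restriction to each $E_i$ extends analytically to $O_i$. The functions $\rho$ and $C$ are bounded.
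\end{itemize}

\begin{theorem}\label{exact}
Under (H3), the properties in Theorem~\ref{main}(iii) are also equivalent to exact null-controllability from every mode in time $T$. When they hold, there are $c,\beta>0$ such that, for all $\gamma_0$, $x$ and $0<T\le1$, some control satisfies $X_T^{x,u}=0$ and $\|u\|\le cT^{-\beta}|x|$.
\end{theorem}

Pointwise bounds are not available, because the spaces in \eqref{isa} may degenerate near an analytic set of modes. We use instead an estimate in $L^1$, in which rare modes contribute little.

\begin{lemma}\label{interp}
Assume (H3) and $V\equiv\{0\}$. There are $c>0$ and $a\in(0,1)$ such that, for all $\gamma_0$ and $0<T\le1$, every solution of \eqref{bsde} satisfies
\[
|Y_0|\le c\,T^{-n}\|B^*Y\|^a\|\xi\|^{1-a}.
\]
\end{lemma}

\begin{proof}
Normalize $\|\xi\|=1$ and put $\varepsilon=\|B^*Y\|$, which is bounded by \eqref{apriori}. By Proposition~\ref{suf} we may assume $\varepsilon>0$. Call a quantity \emph{small} if it is at most $c\varepsilon^a$, for some $c,a>0$ depending only on the system. For a bounded Borel matrix $P(\gamma)$, put
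\[
[P]=\E\sum_{j\ge1}\ \sup_{t\in I_j}|P(\gamma^j)Y_t| ,
\]
where empty intervals contribute zero.

\emph{Step 1: two rules.} By \eqref{apriori} and \eqref{path}, $\E\sup|Y|^2+\E\int_0^T|\dot Y|^2dt\le c$. Suppose that $n_0$ of the nonempty intervals $I_j$, $j\ge1$, are declared exceptional. The number of jumps has a bounded third moment, so their contribution to $[P]$ is at most
\begin{equation}\label{bad}
c\,\E[n_0\sup|Y|]\le c\,(\E n_0^2)^{1/2}\le c\,(\E n_0)^{1/4}(\E n_0^3)^{1/4}\le c\,(\E n_0)^{1/4}.
\end{equation}

(a) \emph{If $|\int_JP(\gamma^j)Y_t\,dt|\le\eta_j$ for all intervals $J\subset I_j$, and $\E\sum_{j\ge1}\eta_j$ is small, then $[P]$ is small.}

Let $0<h\le1$. If $|I_j|\ge h$, each point of $I_j$ lies in a subinterval of length $h$, so
\[
\sup_{I_j}|PY|\le\eta_j/h+c\sqrt h\,\|\dot Y\|_{L^2(I_j)} .
\]
A shorter nonempty interval either begins in $(T-h,T)$ or comes from a holding time less than $h$. The expected number of these is at most $c_0h+c_0^2h$. By \eqref{bad} and the Cauchy--Schwarz inequality,
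\[
[P]\le h^{-1}\E\sum_{j\geq1}\eta_j+c\sqrt h+ch^{1/4}.
\]
Take $h=\min(1,\varepsilon^{a'})$ with $a'>0$ small enough.

(b) \emph{If $P$ is bounded and rational and $[P]$ is small, then $[\Pi^\perp_{\ker P}]$ is small.}

If $f$ is analytic and not identically zero on $O_i$, some negative power of $|f|$ is integrable on $E_i$. This follows from the Weierstrass preparation theorem and compactness. Since $P^+$ is rational, we get $\mu\{|P^+|>\Lambda\}\le c\Lambda^{-a_1}$ for some $a_1>0$ and all $\Lambda>0$. As $\rho$ is bounded, the expected number of jumps into this set is at most $c\Lambda^{-a_1}$. From $\Pi^\perp_{\ker P}=P^+P$ and \eqref{bad},
\[
[\Pi^\perp_{\ker P}]\le\Lambda[P]+c\Lambda^{-a_1/4}.
\]
Take $\Lambda=\varepsilon^{-a'}$ with $a'>0$ small enough.

\emph{Step 2: the recursion.} We prove by induction that
\[
d_k=\E\int_0^T|\Pi^\perp_{S_k(\gamma_t)}\cM(\gamma_t)W_t|\,dt
\]
is small. We have $d_0=0$. Suppose that $d_k$ is small, and consider the spaces $U_l$ of \eqref{isa}, which are rational by Lemma~\ref{zeroone}. Rules (a) and (b), applied to $B^*$, show that $[\Pi^\perp_{U_0}]$ is small. Suppose that $[\Pi^\perp_{U_l}]$ is small, and put $P=\Pi^\perp_{U_l+S_k}$. By \eqref{path}, $PDY=-P\dot Y+\lambda PY-P\cM W$. Hence, for every interval $J\subset I_j$,
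\[
\Big|\int_JPDY\,dt\Big|\le(2+c_0)\sup_{I_j}|\Pi^\perp_{U_l}Y|+\int_{I_j}|\Pi^\perp_{S_k}\cM W|\,dt .
\]
By (a), $[PD]$ is small. The space $U_{l+1}$ is the kernel of the matrix obtained by stacking $\Pi^\perp_{U_l}$ and $PD$. By (b), $[\Pi^\perp_{U_{l+1}}]$ is small. After $n$ steps, $[\Pi^\perp_{V_k}]$ is small. Since $M$ is bounded and $\cM(\Pi_{V_k}W_t)\in S_{k+1}$, the compensation formula gives
\[
d_{k+1}\le c\,\E\int_0^T\!\!\int_E|\Pi^\perp_{V_k(\theta)}W_t(\theta)|\,\nu(\gamma_t,d\theta)\,dt\le c\,[\Pi^\perp_{V_k}] .
\]
This closes the induction. As $S_{n\ell+3}\equiv\{0\}$, the quantity $\E\int_0^T|\cM W|\,dt$ is small.

\emph{Step 3: the initial mode.} Kalman's condition holds for $(D^*,B)$ at every mode. By continuity and compactness, $\sum_{s<n}|B^*D^sy|\ge c|y|$ uniformly on $E$, with $c>0$. The Taylor polynomial of degree $n-1$ of $t\mapsto B^*e^{-tD}y$ thus has norm at least $cT^n|y|$ in $L^1(0,T)$, while the remainder has norm $O(T^{n+1}|y|)$. Therefore
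\[
\int_0^T|B^*e^{-tD}y|\,dt\ge cT^n|y|
\]
uniformly on $E$ for small $T$, and by monotonicity for $T\le1$. On the event $\{T_1>T\}$, the variation of constants formula for $e^{-\lambda(\gamma_0)t}Y_t$ now gives
\[
T^n|Y_0|\le c\int_0^T\big(|B^*Y_t|+|\cM W_t|\big)dt .
\]
This event has probability at least $e^{-c_0}$. Taking expectations on it shows that $T^n|Y_0|$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Exact null-controllability implies the approximate property. Conversely, let $V\equiv\{0\}$. We combine the duality argument of \cite{TWX} with an iteration of Lebeau--Robbiano type \cite{LR,Miller}, which is also used in \cite{LW}.

Put $\beta=n/a$. On a horizon $\tau\le1$, Lemma~\ref{interp} and Young's inequality give
\[
|Y_0|\le c\tau^{-\beta}\|B^*Y\|+\tfrac1{4n}\|\xi\| .
\]
Let $|x|=1$. By the Hahn--Banach theorem, there are a control $u$ and a variable $\zeta$ with $\|u\|\le c\tau^{-\beta}$ and $\|\zeta\|\le\frac1{4n}$ such that, for all $\xi$,
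\[
\langle x,Y_0\rangle=\E\langle\zeta,\xi\rangle-\E\int_0^\tau\langle u,B^*Y\rangle\,dt .
\]
By \eqref{dual}, $X_\tau^{x,u}=\zeta$.

The control can be chosen measurably in $\gamma_0$. The predictable $\sigma$-field of the canonical space is countably generated, so one sequence of bounded predictable controls is dense for every initial mode. For $x=e_i$, take the first term of this sequence with $\|u\|\le2c\tau^{-\beta}$ and $\|X_\tau\|\le\frac1{2n}$; these conditions are Borel in $\gamma_0$. Extending linearly in $x$, we obtain controls, measurable in $(\gamma_0,x)$, with
\[
\|u\|\le c\tau^{-\beta}|x|,\qquad\|X_\tau\|\le|x|/2 .
\]

For $T\le1$, use these controls on consecutive intervals of lengths $\tau_j=T/(2j^2)$, $j\ge1$, each time restarting from the current mode and state. By the Markov property, $\|X\|\le2^{-j}|x|$ at the end of the $j$th interval, and
\[
\|u\|^2\le c\sum_{j\ge1}\tau_j^{-2\beta}4^{-j}|x|^2\le cT^{-2\beta}|x|^2 .
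\]
The state is continuous in $L^2(\Omega)$, so it vanishes at the time $\sum\tau_j<T$. It stays at zero under the control $u=0$. For $T>1$, use the control built for the horizon $1$.
\end{proof}

\section{Conclusions and Open Questions}\label{concl}

Under (H1) or (H2), the abstract test of \cite{GM} reduces to a finite recursion on subspaces, for a possibly uncountable set of modes and with no cap on the jumps. Under (H3), the same recursion decides exact null-controllability from every mode. Some restriction is unavoidable. Example~\ref{affine} shows that analytic coefficients do not suffice for a general kernel, and Theorem~\ref{smooth} shows that a uniform kernel does not suffice for general smooth coefficients. In the latter case controllability depends on the size of the feedback gains, which the spaces $V_k$ do not record.

We have not obtained a formula for the minimal time of a general system; Propositions~\ref{nec} and~\ref{suf} only bound $\mathcal N_T(\gamma_0)$ from both sides. The exponent $\beta$ in Theorem~\ref{exact} is not optimized, and one may expect the best value to depend on the orders of vanishing of the minors in \eqref{isa}. It also remains to characterize exact null-controllability under (H1), where the coefficients are only measurable.

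\end{document}
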